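# How much regret does an accurate terminal cost save? Learning-based quadratic control with a known value function

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work asks how much regret an adaptive linear quadratic (LQ) controller can save when it is given the optimal value function of the unknown system as its terminal cost. We consider Gaussian noise, positive-definite weights, unknown system matrices, and a known number $T$ of time steps. The criterion is the worst-case expected regret over a small neighborhood of a stabilizable system with a nonzero state matrix. Without the value function, the optimal coefficient of $\sqrt T$ is $2\kappa_\star$ for an explicit $\kappa_\star$. We show that the exact value function strictly lowers this coefficient, but never by more than a factor $\sqrt2$. The factor tends to one as an effective state dimension grows, whatever the number of inputs. Moreover, a terminal matrix lowers the coefficient if and only if its error is $O(T^{-1/2})$. In contrast, an error $o(T^{-1/4})$ already allows a receding-horizon controller with horizon one to attain $2\kappa_\star$.

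**Index Terms**—Receding horizon control, learning-based control, regret lower bounds.

## I. Introduction

Receding-horizon control (RHC) uses two kinds of knowledge about a plant: a prediction model and a terminal value function. In the LQ setting, the controller applies the first input of the solution of
$$
\min\ \sum_{k=0}^{N-1} l(x_{k|t},u_{k|t})+x_{N|t}^\top Px_{N|t}\quad\text{s.t.}\quad x_{k+1|t}=\hat Ax_{k|t}+\hat Bu_{k|t},\quad x_{0|t}=x_t. \tag{1}
$$
Shi, Tsiamis, and De Schutter [1] bound the suboptimality of (1) in terms of the modeling error, the error $\varepsilon_{\rm p}$ of the terminal matrix $P$, and the horizon $N$. Their bound favors relying on $P$ when $\varepsilon_{\rm p}$ is small relative to the modeling error. Their adaptive controller, however, uses $P=0$. This raises a question: *how much regret could be saved if an accurate, or even exact, terminal matrix were available from the start?*

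There are reasons to expect a large saving. Suppose that a model predicts the closed loop correctly under its own optimal gain. Its Riccati solution is then the true cost of that gain, so comparing it with the true Riccati solution reveals whether the gain is optimal. The value function thus exposes every false equilibrium of certainty equivalence, an observation that underlies cost-biased adaptive control [2], [3]. In finite-armed bandits, knowing the optimal value and a lower bound on the gap makes the regret bounded [4]. Finally, a known input matrix reduces the LQ regret from $\sqrt T$ to polylogarithmic order [5], [6], and the Riccati solution often has many more entries than the input matrix.

We show that the saving is nevertheless at most a factor $\sqrt2$, and that it vanishes in large effective dimension.

*Related work:* Simchowitz and Foster [7] determined the order of the minimax regret. Ziemann and Sandberg [8] obtained system-dependent lower bounds from the van Trees inequality. The hard systems in these works agree in their Riccati solutions to first order, but in general not exactly, so a learner who is told the value function may distinguish them. For structured families, Liu [9] separates logarithmic from square-root regret by a controller identifiability condition; see also [10]. That condition points to the order $\sqrt T$ in our problem. It does not compare the regret with and without the value function, which requires the leading constants.

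Wang and Janson [11] derived exact asymptotics for a particular algorithm, including the faster estimation of the closed-loop matrix that we use. Exploration concentrated at the start is studied in [12], and a Gaussian limit problem for episodic scalar-state control in [13]. To our knowledge, the value function has not been studied as side information in this literature.

*Contribution:* All results are asymptotic in $T$ and concern the local minimax problem of Section II, under Assumption 1.

1. With the exact value function, every policy has a regret coefficient of at least $\sqrt2\kappa_\star$ (Theorem 1).
2. The bound improves to $(2-\epsilon)\kappa_\star$ once an effective dimension exceeds a threshold that depends only on $\epsilon$ (Theorem 2). The proof identifies the additional information as a spiked random matrix and allows arbitrary adaptive inputs.
3. A terminal matrix lowers the coefficient below $2\kappa_\star$ if and only if $\varepsilon_{\rm p}=O(T^{-1/2})$ (Theorems 3 and 4). This is the *square* of the modeling error $T^{-1/4}$ left by optimal exploration.

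The coefficient $2\kappa_\star$ without a terminal matrix serves as the baseline. We derive it for completeness and claim no novelty for it.

*Outline:* Section II formulates the problem. Sections III and IV give the lower bounds for exact and inexact terminal matrices, and Section V gives the controllers. The proofs are collected in the appendices.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|x\|_M^2=x^\top Mx$. We write $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, $e_i$ for a unit coordinate vector, and $1_{\mathcal A}$ for an indicator.

## II. Preliminaries and problem formulation

### A. Preliminaries

Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the $w_t\sim\mathcal N(0,I)$ are independent, and $\theta=[A\ B]$ is unknown. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$. Define
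$$
\mathcal K_\theta(P)=(R+B^\top PB)^{-1}B^\top PA,\qquad \mathcal R_\theta(P)=Q+A^\top P\big(A-B\mathcal K_\theta(P)\big).
$$
The controller (1) is $u_t=-K_{\rm RHC}x_t$ with $K_{\rm RHC}=\mathcal K_{\hat\theta}(\mathcal R_{\hat\theta}^{(N-1)}(P))$, where the superscript denotes iteration.

The true system lies near a reference system $\theta_\star=[A_\star\ B_\star]$.

**Assumption 1.** $Q\succ0$ and $R\succ0$ hold, $\theta_\star$ is stabilizable, and $A_\star\neq0$.

For stabilizable $\theta$, let $P_\theta$ be the unique positive-definite fixed point of $\mathcal R_\theta$. Put $K_\theta=\mathcal K_\theta(P_\theta)$, $L_\theta=A-BK_\theta$, and $H_\theta=R+B^\top P_\theta B$. The optimal average cost is $\operatorname{tr}P_\theta$, and
$$
l(x,u)+\|Ax+Bu\|^2_{P_\theta}-\|x\|^2_{P_\theta}=\|u+K_\theta x\|^2_{H_\theta}. \tag{2}
$$
There is a $\mu\in(0,1)$ such that, uniformly for $\theta$ near $\theta_\star$ and $P\succeq0$ in a bounded set,
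$$
\|\mathcal R_\theta^{(i)}(P)-P_\theta\|=O\big(\mu^i\|P-P_\theta\|\big). \tag{3}
$$
This classical fact is also [1, Thm. 4] with an exact model.

A subscript $\star$ denotes evaluation at $\theta_\star$. Let $\Sigma_\star=L_\star\Sigma_\star L_\star^\top+I$, and define
$$
G_\star=P_\star L_\star\Sigma_\star L_\star^\top P_\star,\qquad \kappa_\star=m\sqrt{\operatorname{tr}G_\star},\qquad n_{\rm eff}=\frac{\operatorname{tr}G_\star}{\|G_\star\|}.
$$
Since $L_\star=(I+B_\star R^{-1}B_\star^\top P_\star)^{-1}A_\star\ne0$, we have $\kappa_\star>0$.

### B. Problem formulation

A policy $\pi$ is causal and may be randomized. It knows $\theta_\star,Q,R,T$ and the error levels below, and it receives a terminal matrix $P\succeq0$ at time zero. The minimax regret is
$$
\mathfrak R_T(\varepsilon_0,\varepsilon_{\rm p})=\inf_\pi\ \sup_{\substack{\|\theta-\theta_\star\|\le\varepsilon_0\\ \|P-P_\theta\|\le\varepsilon_{\rm p}}}\ \mathbb E\sum_{t=0}^{T-1}\big[l(x_t,u_t)-\operatorname{tr}P_\theta\big].
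$$
Throughout, $\varepsilon_0>0$ is small enough that all these systems are stabilizable. For a bounded sequence $\varepsilon_{\rm p}=\varepsilon_{\rm p}(T)$, the *regret coefficient* is
$$
C(\varepsilon_{\rm p})=\lim_{\varepsilon_0\downarrow0}\ \limsup_{T\to\infty}\ \mathfrak R_T(\varepsilon_0,\varepsilon_{\rm p}(T))/\sqrt T .
$$
The case $\varepsilon_{\rm p}=0$ means that the value function is known exactly. A constant $\varepsilon_{\rm p}>0$ is equivalent to having no terminal matrix, since $P=P_\star$ is then admissible for all systems in a small ball.

**Problem 1.** Determine for which $\varepsilon_{\rm p}$, and by how much, $C(\varepsilon_{\rm p})$ is smaller than the coefficient without a terminal matrix.

## III. Regret analysis with an exact terminal matrix

### A. Preparatory analysis

We first construct systems that share the value function exactly. Write $G_\star=EGE^\top$, where $E\in\mathbb R^{n\times r}$ has orthonormal columns and $G=\operatorname{diag}(g_1,\dots,g_r)\succ0$. Put $s=T^{-1/4}$ and
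$$
a=sH_\star^{1/2}(u+K_\star x),\qquad \eta=s^2E^\top P_\star L_\star x .
$$
For $\beta\in\mathbb R^{r\times m}$ and $\Lambda\in\mathbb R^{r\times r}$, define the system $\theta=\theta_T(\beta,\Lambda)$ by
$$
Ax+Bu=A_\star x+B_\star u+E(\beta a+\Lambda\eta). \tag{4}
$$

**Lemma 1.** Under Assumption 1, the following hold as $T\to\infty$, uniformly on bounded parameter sets.

(a) $\sqrt T\|P_\theta-P_\star\|\le c_1\|\Lambda+\Lambda^\top-\beta\beta^\top\|+O(s)$, where $c_1$ depends only on $\theta_\star,Q,R$.

(b) $sH_\star^{1/2}(u+K_\theta x)=a+\beta^\top\eta+O(s^3\|x\|)$.

(c) For skew-symmetric $\omega\in\mathbb R^{r\times r}$, there is a smooth map
$$
\Lambda_T(\beta,\omega)=\tfrac12\beta\beta^\top+\omega+O(s),
$$
with the remainder measured in $C^1$, such that $\theta_T(\beta,\Lambda_T(\beta,\omega))$ has the Riccati solution $P_\star$ exactly.

By (b), the parameter $\beta$ determines the optimal gain to leading order. By (c), knowing the value function leaves $\beta$ unrestricted. It only ties the symmetric part of $\Lambda$ to $\beta\beta^\top$.

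### B. Regret lower bound

**Theorem 1.** If Assumption 1 holds, then for every $\varepsilon_0$,
$$
\liminf_{T\to\infty}\mathfrak R_T(\varepsilon_0,0)/\sqrt T\ \ge\ \sqrt2\,\kappa_\star .
$$

The proof follows [8] in bounding Fisher information by regret. The directions of differentiation here depend on the parameter, so that they stay within the curved family of Lemma 1(c).

### C. Systems of large effective dimension

**Theorem 2.** For every $\epsilon>0$, there is a number $n_\epsilon$, depending only on $\epsilon$, with the following property. If Assumption 1 holds and $n_{\rm eff}\ge n_\epsilon$, then for every $\varepsilon_0$,
$$
\liminf_{T\to\infty}\mathfrak R_T(\varepsilon_0,0)/\sqrt T\ \ge\ (2-\epsilon)\,\kappa_\star .
$$

No restriction is placed on $m$ or on the conditioning of the system. For example, if $\theta_\star,Q,R$ consist of $n$ copies of one scalar problem, then $n_{\rm eff}=n$.

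**Remark 1.** The intuition is as follows. With the value function known, closed-loop data give a noisy observation of $VV^\top$, where $V$ is the current error in $\beta$. If all $g_i$ are equal, each column of $V$ contributes a rank-one spike to a Wigner matrix. After optimal exploration, this spike is $1/\sqrt2$ times the size at which it would separate from the spectrum [14]. The proof must also cover policies that explore less or adapt their inputs to the noise. It does so by a Cramér–Rao inequality whose directions are polynomials in a resampled noise matrix.

## IV. Regret analysis with an inexact terminal matrix

By Lemma 1(a), an error of order $T^{-1/2}$ in $P$ is enough to weaken the link between $\Lambda$ and $\beta$.

**Theorem 3.** If Assumption 1 holds, there is a constant $c_2$, depending only on $\theta_\star,Q,R$, such that for every $\varepsilon_0$ and every $h>0$,
$$
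\liminf_{T\to\infty}\mathfrak R_T(\varepsilon_0,h/\sqrt T)/\sqrt T\ \ge\ 2\kappa_\star-c_2/h .
$$

## V. Applications in receding-horizon control

The upper bounds are achieved by the following controllers.

**Algorithm 1.** Let $\tau=\lceil\sqrt T/\varepsilon_0\rceil$ and $\sigma^2=\sqrt{T\operatorname{tr}G_\star}/\tau$.

1. For $\tau$ steps, apply $u_t=-K_\star x_t+\sigma H_\star^{-1/2}\gamma_t$ with independent $\gamma_t\sim\mathcal N(0,I)$.
2. Compute the least-squares estimate $\hat\theta$ from these steps. Replace it by $\theta_\star$ if it is not unique or if $\|\hat\theta-\theta_\star\|>2\varepsilon_0$.
3. Apply the controller (1) for the remaining time.

**Algorithm 2.** Run Algorithm 1 until time $\lfloor T/2\rfloor$, and compute
$$
\hat\chi=\frac2{\sqrt T}\sum_{t=\tau}^{\lfloor T/2\rfloor-1}\big[l(x_t,u_t)-\operatorname{tr}P\big].
$$
If $\hat\chi>M$, repeat steps 1–3 once with new data. Otherwise, keep the current gain.

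The coefficient of an algorithm is defined like $C(\varepsilon_{\rm p})$, without the infimum and with an upper limit in $\varepsilon_0$.

**Proposition 1.** Let Assumption 1 hold, let $\varepsilon_{\rm p}$ be bounded, and let the horizon $N=N(T)$ satisfy
$$
\mu^N\varepsilon_{\rm p}=o(T^{-1/4}). \tag{5}
$$

(a) The coefficient of Algorithm 1 is at most $2\kappa_\star$.

(b) If $\varepsilon_{\rm p}=O(T^{-1/2})$, the coefficient of Algorithm 2 is strictly less than $2\kappa_\star$ for a sufficiently large constant $M$.

Condition (5) can always be met by a logarithmic horizon, as in [1]. We can now answer Problem 1.

**Theorem 4.** Under Assumption 1, every bounded sequence $\varepsilon_{\rm p}$ satisfies $\sqrt2\kappa_\star\le C(\varepsilon_{\rm p})\le2\kappa_\star$, and
$$
C(\varepsilon_{\rm p})<2\kappa_\star\quad\Longleftrightarrow\quad\varepsilon_{\rm p}=O(T^{-1/2}).
$$
In particular, the factor $2\kappa_\star/C(0)$ saved by the exact value function lies in $(1,\sqrt2]$. It tends to $1$ uniformly as $n_{\rm eff}\to\infty$.

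**Remark 2.** Two accuracy levels should be distinguished. If $\varepsilon_{\rm p}=o(T^{-1/4})$, then $N=1$ satisfies (5), so the terminal matrix can replace the long horizon. This agrees with the comparison of errors in [1]. Saving regret requires the much smaller error $O(T^{-1/2})$, at which the controller can measure its own suboptimality.

## VI. Conclusions

In the local minimax setting considered here, an exact terminal cost improves the regret of adaptive LQ control by a factor of at most $\sqrt2$. The improvement is strict, but it vanishes in large effective dimension and requires the accuracy $O(T^{-1/2})$.

The value of $C(0)$ for a fixed system remains undetermined within $[\sqrt2\kappa_\star,2\kappa_\star)$. We have not quantified $n_\epsilon$ or the improvement in Proposition 1(b), which may be small. The upper bounds use a known $T$ and a coarse initial model.

## Appendix I: Technical tools

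Scaling $Q,R,P$, and $\varepsilon_{\rm p}$ by a common factor scales the regret and $\kappa_\star$ by that factor and preserves $n_{\rm eff}$. **In all proofs we therefore assume $\operatorname{tr}G_\star=\sum_ig_i=1$**, so that $\kappa_\star=m$.

Near $\theta_\star$, the matrices $P_\theta$ and $K_\theta$ are smooth in $\theta$. Differentiating the Riccati equation and $RK_\theta=B^\top P_\theta L_\theta$ at $\theta_\star$ gives the known relation [7]
$$
\dot A=\dot BK_\star\quad\Longrightarrow\quad\dot P=0,\qquad\dot K=H_\star^{-1}\dot B^\top P_\star L_\star. \tag{6}
$$

For a vector field $X$, write $X\psi$ for the derivative of $\psi$ along $X$. The next lemma is a form of the Cramér–Rao inequality; cf. [15].

**Lemma 2.** Consider a compactly supported $C^2$ probability density, equal to $e^{-\Phi}$ where it is positive. Let $X$ be smooth and divergence-free, with $X^2\Phi$ integrable. Then every smooth $\psi$ satisfies $\mathbb E[\psi^2+X^2\Phi]\ge2\,\mathbb E[X\psi]$.

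*Proof.* Integration by parts gives $\mathbb E[X\psi]=\mathbb E[\psi X\Phi]$ and $\mathbb E[(X\Phi)^2]=\mathbb E[X^2\Phi]$. Now use $2\psi X\Phi\le\psi^2+(X\Phi)^2$. ∎

**Lemma 3.** The following results are known.

(a) [16] A matrix $Y$ with independent centered entries satisfies, for an absolute constant $c_0$,
$$
\mathbb E\|Y\|\le c_0\Big[\max_i\big(\textstyle\sum_j\mathbb EY_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EY_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EY_{ij}^4\big)^{1/4}\Big].
$$

(b) [17] A standard Gaussian vector $\gamma$ satisfies $\operatorname{Var}f(\gamma)\le\mathbb E\|\nabla f(\gamma)\|^2$. If $f$ is $1$-Lipschitz, then $\mathbb P(f(\gamma)>\mathbb Ef(\gamma)+t)\le e^{-t^2/2}$ for $t\ge0$.

(c) [18, Sec. 5.5] If $\Gamma\succeq0$, then $\|\Gamma\circ Y\|\le\max_i\Gamma_{ii}\,\|Y\|$.

## Appendix II: Proofs of the lower bounds

### A. Proof of Lemma 1

Put $v=a/s$, $y=\eta/s^2$, and $\Delta=s\beta v+s^2\Lambda y$. We have $E^\top P_\star(A_\star x+B_\star u)=y+M_0v$ for a constant matrix $M_0$. Identity (2) at $\theta_\star$ gives
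$$
\begin{aligned}
l(x,u)+\|Ax+Bu\|^2_{P_\star}-\|x\|^2_{P_\star}&=\|v\|^2+2(y+M_0v)^\top\Delta+\|E\Delta\|_{P_\star}^2\\
&=v^\top M_1v+2s\,v^\top M_2y+s^2y^\top M_3y .
\end{aligned}
$$
Here $M_1,M_2,M_3$ are polynomials in $(s,\beta,\Lambda)$, with $M_1$ and $M_3$ symmetric. At $s=0$, they equal $I$, $\beta^\top$, and $\Lambda+\Lambda^\top$, respectively. The minimum over $u$ is attained at $v=-sM_1^{-1}M_2y$, and hence
$$
x^\top(\mathcal R_\theta(P_\star)-P_\star)x=s^2y^\top\Psi y,\qquad\Psi=M_3-M_2^\top M_1^{-1}M_2 .
$$
The map $\Psi$ is smooth near $s=0$ and equals $\Lambda+\Lambda^\top-\beta\beta^\top$ at $s=0$. The implicit function theorem therefore solves $\Psi=0$ for the symmetric part of $\Lambda$, uniformly on compact sets of $(\beta,\omega)$. Uniqueness of the Riccati solution proves (c).

The derivative of $P\mapsto P-\mathcal R_\theta(P)$ at $(\theta_\star,P_\star)$ is the invertible map $Y\mapsto Y-L_\star^\top YL_\star$. Thus $\|P_\theta-P_\star\|=O(\|\mathcal R_\theta(P_\star)-P_\star\|)$ near $\theta_\star$, which proves (a). Consequently $K_\theta=\mathcal K_\theta(P_\star)+O(s^2)$, and the formula for the minimizer gives (b). ∎

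### B. Reduction to a regression problem

Let $q_1(z)\propto\cos^4(\pi z/2)$ on $[-1,1]$. The first two derivatives of $\log q_1$ are square-integrable under $q_1$. For $\rho>0$, we use two product priors, each denoted by $q$. In both, the entries of $\beta/\rho$ have density $q_1$.

- In the *exact prior*, the $\omega_{ij}/\rho^2$, $i<j$, have density $q_1$, and $\Lambda=\Lambda_T(\beta,\omega)$.
- In the *free prior*, all entries of $\Lambda/\rho^2$ have density $q_1$.

The policy always receives $P=P_\star$. By Lemma 1, for large $T$ the exact prior is admissible with $\varepsilon_{\rm p}=0$. The free prior is admissible with $\varepsilon_{\rm p}=c_3\rho^2/\sqrt T$, for a constant $c_3$ independent of $\rho$.

In each of Theorems 1–3, let $c$ denote the lower limit to be bounded. We may assume $c\le2m$, since otherwise there is nothing to prove. (If the lower limit were $-\infty$, take $c=-1$.) Along a subsequence of $T$, there are policies whose prior-averaged regret is at most $(c+o(1))\sqrt T$. Expectations below include the prior, and $T\to\infty$ with $\rho$ fixed.

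By (4), the likelihood depends on the parameter only through the regression
$$
o_t\triangleq E^\top(x_{t+1}-A_\star x_t-B_\star u_t)=\beta a_t+\Lambda\eta_t+\tilde w_t,\qquad\tilde w_t=E^\top w_t .
$$
Put $\xi_t=a_t+\beta^\top\eta_t$ and $T'=T-\lceil T^{1/4}\rceil$.

**Lemma 4.** Under either prior:

(a) $\mathbb E\sum_{t<T'}\|\xi_t\|^2\le c+o(1)$.

(b) $\sum_{t<\varphi T'}\eta_t\eta_t^\top\to\varphi G$ in $L^1$ for each $\varphi\in[0,1]$.

(c) $\sum_{t<T'}\tilde w_t\eta_t^\top G^{-1/2}$ converges in law to a matrix with independent $\mathcal N(0,1)$ entries.

*Proof.* Let $D=\mathbb E\sum_{t<T'}\|u_t+K_\theta x_t\|_{H_\theta}^2$, which is finite because the expected cost is finite. By (2), the regret before $T'$ is $D-\mathbb E\|x_{T'}\|_{P_\theta}^2$. By dynamic programming, the remaining cost is at least $\mathbb E[x_{T'}^\top\mathcal R_\theta^{(T-T')}(0)x_{T'}]$. By (3), the total regret is thus at least
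$$
D-o(1)\,\mathbb E\|x_{T'}\|^2-O(T^{1/4}).
$$
The matrices $L_\theta$ are uniformly exponentially stable, and $x_{t+1}=L_\theta x_t+B(u_t+K_\theta x_t)+w_t$. Hence $\mathbb E\|x_{T'}\|^2=O(1+D)$, and $D\le(c+o(1))\sqrt T$.

Let $x^\circ_{t+1}=L_\star x_t^\circ+w_t$ with $x_0^\circ=0$. The same stability and $L_\theta-L_\star=O(s)$ give
$$
\mathbb E\sum_{t<T'}\|x_t-x_t^\circ\|^2=O(D+s^2T)=O(\sqrt T).
$$
In particular, $\mathbb E\sum_{t<T'}\|x_t\|^2=O(T)$, and (a) follows from Lemma 1(b). Statements (b) and (c) hold for the regressors $\eta_t^\circ$ formed from $x_t^\circ$, by the law of large numbers and the martingale central limit theorem. They carry over to $\eta_t$ because $\mathbb E\sum_{t<T'}\|\eta_t-\eta_t^\circ\|^2\to0$. ∎

### C. Proof of Theorem 1

Use the exact prior. For $Y=e_ie_k^\top\in\mathbb R^{r\times m}$, consider the divergence-free field
$$
X\beta=Y,\qquad X\omega=\tfrac12(Y\beta^\top-\beta Y^\top).
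$$
Lemma 1(c) gives $X\Lambda_T=Y\beta^\top+O(s)$. The derivative of the log-likelihood of the history up to a time $t'\le T'$ is therefore
$$
\mathcal Z=\sum_{t<t'}\tilde w_t^\top\big(Y\xi_t+O(s)\eta_t\big).
$$
Given the parameter, this is a martingale. It is thus orthogonal to $X\log q$, and $\mathbb E\mathcal Z^2=\mathbb E\sum_{t<t'}\xi_{t,k}^2+o(1)$. Also, $\mathbb E(X\log q)^2=O(\rho^{-2})$.

Let $\hat\beta$ be the posterior mean at time $t'$. Integration by parts gives $\mathbb E[(\beta_{ik}-\hat\beta_{ik})(\mathcal Z+X\log q)]=-1$. Apply the Cauchy–Schwarz inequality, sum over $k$ using the harmonic mean inequality, and average over $i$ with weights $g_i$. For large $T$, this yields
$$
\mathbb E\operatorname{tr}\big[(\beta-\hat\beta)^\top G(\beta-\hat\beta)\big]\ge\frac{m^2}{\delta+\mathbb E\sum_{t<t'}\|\xi_t\|^2},\qquad 0<\delta=O(\rho^{-2}). \tag{7}
$$

Fix an integer $J$, and put $t_j=\lceil jT'/J\rceil$ and $z_j=\delta+\mathbb E\sum_{t<t_j}\|\xi_t\|^2$. Take $t'=t_j$. For $t<t_j$, both $a_t$ and $\eta_t$ are known at time $t_j$, so $\mathbb E\|\xi_t\|^2\ge\mathbb E\|(\beta-\hat\beta)^\top\eta_t\|^2$. Sum this over $t_{j-1}\le t<t_j$, and use Lemma 4(b), the boundedness of $\beta$, and (7). Subsequential limits of the $z_j$ then satisfy
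$$
z_j(z_j-z_{j-1})\ge m^2/J,\qquad z_J\le c+\delta .
$$
Define $\zeta_0=0$ and $\zeta_j>0$ by $\zeta_j(\zeta_j-\zeta_{j-1})=1$. By induction, $z_j\ge m\zeta_j/\sqrt J$. Since $\zeta_j^2-\zeta_{j-1}^2=2-\zeta_j^{-2}\ge1$, we have $\zeta_j^2\ge j$, and hence $\zeta_J^2\ge2J-\sum_{j\le J}1/j$. Letting $J\to\infty$ and $\rho\to\infty$ gives $c\ge\sqrt2m$. ∎

### D. The limiting posterior

**Lemma 5.** Under either prior, there is a probability space carrying a parameter with density $q$, a σ-field $\mathcal D$ of data, and $\mathcal D$-measurable matrices $S\succeq0$, $\bar\beta$, $Y_1$, $Y_2$ with the following properties. Put
$$
V=\beta-\bar\beta,\qquad W=Y_2-(\Lambda-\beta\bar\beta^\top)G^{1/2},
$$
where $\Lambda=\frac12\beta\beta^\top+\omega$ under the exact prior.

(a) $\mathbb E[\operatorname{tr}S+\operatorname{tr}(V^\top GV)]\le c$.

(b) Given $\mathcal D$, the parameter has density proportional to $qe^{-U}$, where
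$$
U=\tfrac12\operatorname{tr}(\beta S\beta^\top)-\operatorname{tr}(Y_1^\top\beta)+\tfrac12\|W\|_F^2 .
$$

(c) Unconditionally, $W$ has independent $\mathcal N(0,1)$ entries.

*Proof.* Let $\phi_t=(a_t;\eta_t)$, $\mathbf M=\sum_{t<T'}\phi_t\phi_t^\top$, $\mathbf Y=\sum_{t<T'}o_t\phi_t^\top$, and $\Theta=[\beta\ \Lambda]$. For every policy, the posterior is proportional to
$$
q\exp\big(\operatorname{tr}(\mathbf Y^\top\Theta)-\tfrac12\operatorname{tr}(\Theta\mathbf M\Theta^\top)\big). \tag{8}
$$
Lemma 4 gives $\mathbb E\operatorname{tr}\mathbf M=O(1)$, and $\mathbf Y=\Theta\mathbf M+\sum_{t<T'}\tilde w_t\phi_t^\top$. Thus the parameter, $\mathbf M$, and $\mathbf Y$ converge jointly in law along a subsequence. The prior has compact support and $\Lambda_T$ converges uniformly. The normalized density (8) therefore converges locally uniformly in $(\mathbf M,\mathbf Y)$ to a continuous kernel, and (8) remains the conditional density in the limit.

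In the limit, let $\mathcal D=\sigma(\mathbf M,\mathbf Y)$. We have $\mathbf M_{\eta\eta}=G$. Define
$$
\bar\beta=-G^{-1}\mathbf M_{\eta a},\quad S=\mathbf M_{aa}-\bar\beta^\top G\bar\beta,\quad Y_1=\mathbf Y_a+\mathbf Y_\eta\bar\beta,\quad Y_2=\mathbf Y_\eta G^{-1/2}.
$$
The Schur complement $S$ is positive semi-definite, and completing the square in (8) gives (b). The limit of $\sum_{t<T'}\|\xi_t\|^2$ is $\operatorname{tr}S+\operatorname{tr}(V^\top GV)$, so Fatou's lemma gives (a). Finally, $W$ is the limit in Lemma 4(c). ∎

Let $\mathcal B=\{\max_{i,k}|\bar\beta_{ik}|\le2\rho\}\in\mathcal D$. By (a), $\mathbb P(\mathcal B^c)=O(\rho^{-2})$.

The fields used below move $\beta$ at a constant velocity. On the relevant event $\mathcal A\subseteq\mathcal B$, this velocity is bounded, and the other coordinates ($\Lambda$ or $\omega$) have velocity $O(\rho)$ and acceleration $O(1)$. The scaling of the prior then gives
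$$
\mathbb E\big[1_{\mathcal A}|X^2\log q|\big]=O(\rho^{-2}). \tag{9}
$$

### E. Proof of Theorem 3

Use the free prior with $\rho^2=h/c_3$. For $Y=e_ie_k^\top$, the field $X\beta=Y$, $X\Lambda=Y\bar\beta^\top$ leaves $W$ unchanged, so $X^2U=S_{kk}$. Apply Lemma 2 conditionally on $\mathcal D$ with $\psi=V_{ik}$, and integrate over $\mathcal B$. By (9),
$$
\mathbb E[V_{ik}^2+S_{kk}]\ge2-O(\rho^{-2}).
$$
Multiplying by $g_i$ and summing over $i$ and $k$ gives $c\ge2m-O(1/h)$. ∎

### F. Proof of Theorem 2

Let $g=(g_i)_{i\le r}$, and define
$$
\Gamma_{ij}=\frac{g_ig_j}{g_i+g_j},\qquad\alpha=g-\Gamma g .
$$
Since $\Gamma_{ij}=\int_0^\infty g_ie^{-tg_i}g_je^{-tg_j}\,dt$, we have $\Gamma\succeq0$. Since $\Gamma_{ij}\le\min\{g_i,g_j\}$, we have $0\le\alpha_i\le g_i$. The following lemma is proved in Appendix III.

**Lemma 6.** Let $Z$ be symmetric, with independent entries $Z_{ij}\sim\mathcal N(0,\Gamma_{ij})$ for $i<j$ and $Z_{ii}\sim\mathcal N(0,2\Gamma_{ii})$. For every $\epsilon\in(0,1)$, there is a $\delta_\epsilon>0$ such that, if $\max_ig_i\le\delta_\epsilon$, some symmetric matrix $F=F(Z)$ has the following property. With probability at least $1-\epsilon$, the matrix $\Pi=F\operatorname{diag}(\alpha)F$ satisfies:

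(a) $\|\Pi\|\le\epsilon$ and $\operatorname{tr}\Pi\le1+\epsilon$;

(b) $\alpha_j+\sum_i\Gamma_{ij}\Pi_{ii}\le(1+\epsilon)g_j$ for all $j$;

(c) $2\sum_i\alpha_iF_{ii}-\operatorname{tr}(\Pi Z)\ge2-\epsilon$.

*Step 1: the spiked matrix.* Apply Lemma 5 with the exact prior. Then
$$
\Lambda-\beta\bar\beta^\top=\tfrac12VV^\top-\tfrac12\bar\beta\bar\beta^\top+\omega',\qquad\omega'=\omega-\tfrac12(\beta\bar\beta^\top-\bar\beta\beta^\top).
$$
Define
$$
Z_{ij}=-\frac{\sqrt{g_ig_j}}{g_i+g_j}\big(\sqrt{g_i}W_{ij}+\sqrt{g_j}W_{ji}\big),\qquad W^{\rm a}_{ij}=\frac{\sqrt{g_j}W_{ij}-\sqrt{g_i}W_{ji}}{\sqrt{g_i+g_j}} .
$$
By Lemma 5(c), $Z$ has the law in Lemma 6. Direct substitution shows that $\omega'$ cancels from $Z$, and that
$$
Z=Z_0+\Gamma\circ VV^\top,\qquad\tfrac12\|W\|_F^2=\tfrac14\sum_{i,j}\frac{Z_{ij}^2}{\Gamma_{ij}}+\tfrac12\sum_{i<j}(W_{ij}^{\rm a})^2, \tag{10}
$$
where $Z_0$ is $\mathcal D$-measurable.

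*Step 2: the vector fields.* Fix $k\le m$, and let $b$ and $\bar b$ be the $k$th columns of $V$ and $\bar\beta$. For $f\in\mathbb R^r$, let $X_f$ move the $k$th column of $\beta$ at velocity $f$, keep the other columns fixed, and move $\omega$ according to
$$
X_f\omega_{ij}=\frac{g_i-g_j}{2(g_i+g_j)}(f_ib_j+b_if_j)+\tfrac12(f_i\bar b_j-\bar b_if_j).
$$
This choice keeps $W^{\rm a}$ constant. The field is divergence-free because the right-hand side does not depend on $\omega$. From (10),
$$
X_f^2U=S_{kk}\|f\|^2+\sum_{i,j}\Gamma_{ij}f_i^2b_j^2+f^\top(Z+\Gamma\circ bb^\top)f. \tag{11}
$$

*Step 3: resampling.* Given $\mathcal D$ and the other columns of $\beta$, draw an independent copy $(\tilde b,\tilde\omega)$ of $(b,\omega)$. The corresponding matrix $\tilde Z$ has the same unconditional law as $Z$. By (10) and $\Gamma\succeq0$,
$$
Z=\tilde Z+\Gamma\circ bb^\top-\Gamma\circ\tilde b\tilde b^\top\preceq\tilde Z+\Gamma\circ bb^\top. \tag{12}
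$$
Suppose that $\max_ig_i=1/n_{\rm eff}\le\delta_\epsilon$. Take $F=F(\tilde Z)$, and let $\mathcal A$ be the intersection of $\mathcal B$ with the event of Lemma 6 for $\tilde Z$.

Condition on $\mathcal D$, the other columns, and the copy. Then $F$ and $\mathcal A$ are fixed, and the remaining coordinates still have density proportional to $qe^{-U}$. For each $i$, apply Lemma 2 with $f=\sqrt{\alpha_i}Fe_i$ and $\psi=\sqrt{\alpha_i}b_i$. On $\mathcal A$, we have $\|f\|^2\le2$, so (9) applies.

Sum over $i$, noting that the matrices $ff^\top$ sum to $\Pi$. Use (11), (12), and
$$
2\operatorname{tr}\big(\Pi(\Gamma\circ bb^\top)\big)\le2\|\Pi\|\operatorname{tr}(\Gamma\circ bb^\top)=\|\Pi\|\,b^\top Gb .
$$
This gives
$$
\begin{aligned}
&\mathbb E\,1_{\mathcal A}\Big[S_{kk}\operatorname{tr}\Pi+\sum_j\Big(\alpha_j+\sum_i\Gamma_{ij}\Pi_{ii}\Big)b_j^2+\|\Pi\|\,b^\top Gb\Big]\\
&\qquad\ge\mathbb E\,1_{\mathcal A}\Big[2\sum_i\alpha_iF_{ii}-\operatorname{tr}(\Pi\tilde Z)\Big]-O(\rho^{-2}).
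\end{aligned}
$$
By Lemma 6,
$$
(1+2\epsilon)\,\mathbb E[S_{kk}+b^\top Gb]\ge(2-\epsilon)(1-\epsilon)-O(\rho^{-2}).
$$
Sum over $k$, use Lemma 5(a), and let $\rho\to\infty$. We obtain $c\ge m(2-\epsilon)(1-\epsilon)/(1+2\epsilon)$, which proves the theorem after renaming $\epsilon$. ∎

## Appendix III: Proof of Lemma 6

Put $\delta=\max_ig_i$. The constants in this appendix depend only on the degrees of the polynomials involved. The rows of $\Gamma$ sum to at most $1$, and $\sum_{i,j}\Gamma_{ij}^2\le1$. Lemma 3(a), applied to the two triangular parts of $Z$, and Lemma 3(b) therefore bound each moment of $\|Z\|$ independently of $r$ and $g$.

Write $D_p=\operatorname{diag}(p)$, and define
$$
F_{-1}=0,\qquad F_0=I,\qquad F_{k+1}=-ZF_k-D_{\Gamma\mathbf 1}F_{k-1}.
$$
These are weighted versions of the Chebyshev polynomials associated with non-backtracking walks [19]. As formal series, $\sum_kz^kF_k=(I+zZ+z^2D_{\Gamma\mathbf 1})^{-1}$. Hence each $F_k$ is symmetric, and its differential is
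$$
dF_k=-\sum_{k_1+k_2=k-1}F_{k_1}\,dZ\,F_{k_2}. \tag{13}
$$

*Step 1: approximate orthogonality.* We claim that, uniformly in $i$ and $p\in[0,1]^r$,
$$
(F_kD_pF_l)_{ii}=1_{\{k=l\}}(\Gamma^kp)_i+O(\sqrt\delta)\quad\text{in }L^2. \tag{14}
$$
The gradient of the left-hand side with respect to $Z$ is bounded in Frobenius norm by a polynomial in $\|Z\|$. The entries of $Z$ have variance at most $\delta$, so Lemma 3(b) gives the variance bound $O(\delta)$.

For the mean, let $m_{kl}(p)=m_{lk}(p)$ be the expected diagonal of $F_kD_pF_l$, taken to be zero if an index is $-1$. For a deterministic matrix $Y$,
$$
\mathbb E[ZYZ]=\operatorname{diag}\Big(\sum_j\Gamma_{ij}Y_{jj}\Big)_i+\Gamma\circ Y^\top .
$$
The last term has norm at most $\delta\|Y\|$ by Lemma 3(c).

For $k\ge1$, expand $F_k$ by its recursion, and apply Gaussian integration by parts to the leading factor $Z$, using (13). By the variance bound, expectations of products of diagonal entries factor up to $O(\delta)$. In the maximum norm, we obtain
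$$
\begin{aligned}
m_{kl}(p)={}&\sum_{k_1+k_2=k-2}\big(\Gamma m_{k_1,0}(\mathbf 1)\big)\circ m_{k_2,l}(p)-(\Gamma\mathbf 1)\circ m_{k-2,l}(p)\\
&+\sum_{l_1+l_2=l-1}\big(\Gamma m_{k-1,l_1}(p)\big)\circ m_{l_2,0}(\mathbf 1)+O(\delta).
\end{aligned}
$$
We prove $m_{kl}(p)=1_{\{k=l\}}\Gamma^kp+O(\delta)$ by induction on $k+l$, starting from $m_{00}(p)=p$. By the induction hypothesis, the terms with $k_1\ge1$ or $l_2\ge1$ are $O(\delta)$. The remaining terms in the first line cancel. Thus $m_{kl}(p)=\Gamma m_{k-1,l-1}(p)+O(\delta)$, which completes the induction and proves (14).

*Step 2: choice of $F$.* If $i_0,i_1,\dots$ are independent indices with distribution $g$, then
$$
g^\top\Gamma^k\mathbf 1=\mathbb E\prod_{t<k}\frac{g_{i_t}}{g_{i_t}+g_{i_{t+1}}}.
$$
All factors are at most $1$. Those with even $t$ are independent and have mean $1/2$ by symmetry. Therefore
$$
g^\top\Gamma\mathbf 1=\tfrac12,\qquad\textstyle\sum_i\alpha_i=\tfrac12,\qquad g^\top\Gamma^k\mathbf 1\le2^{-k/2}.
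$$
Choose $d$ with $2^{-(d+1)/2}\le\epsilon/4$, and put $F=\sum_{k=0}^dF_k$. The recursion gives $-ZF=\sum_{l=0}^d(F_{l+1}+D_{\Gamma\mathbf 1}F_{l-1})$. By (14), the following hold up to errors that are $O(\sqrt\delta)$ in $L^2$:
$$
\begin{aligned}
\textstyle\sum_ip_i\Pi_{ii}&\approx\textstyle\sum_{k=0}^d\alpha^\top\Gamma^kp=g^\top p-g^\top\Gamma^{d+1}p\le g^\top p,\\
\textstyle\sum_i\alpha_iF_{ii}&\approx\tfrac12,\\
-\operatorname{tr}(\Pi Z)&\approx2\textstyle\sum_{k=1}^d\alpha^\top\Gamma^k\mathbf 1=1-2g^\top\Gamma^{d+1}\mathbf 1\ge1-\epsilon/2 .
\end{aligned} \tag{15}
$$
Also, $\|\Pi\|\le\delta\|F\|^2$. Taking $p=\mathbf 1$, we conclude that (a) and (c) hold with probability tending to one as $\delta\to0$, uniformly in $g$.

*Step 3: uniformity in $j$.* For $t\ge0$, let $p_i(t)=g_i/(g_i+t)$. Both $\sum_ip_i(t)\Pi_{ii}$ and $g^\top p(t)$ are nonincreasing in $t$, and the latter decreases continuously from $1$ to $0$. Let $J=\lceil2/\epsilon\rceil$. Apply the first line of (15), with tolerance $\epsilon/2$, at the $J$ points where $g^\top p(t)\in\{1/J,2/J,\dots,1\}$. By monotonicity, with probability tending to one,
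$$
\textstyle\sum_ip_i(t)\Pi_{ii}\le g^\top p(t)+\epsilon\qquad\text{for all }t\ge0 .
$$
Setting $t=g_j$ and multiplying by $g_j$ gives $\sum_i\Gamma_{ij}\Pi_{ii}\le(\Gamma g)_j+\epsilon g_j$, which is (b). ∎

## Appendix IV: Proofs of Proposition 1 and Theorem 4

By a diagonal argument, it suffices to bound the normalized regret along arbitrary admissible sequences $(T,\varepsilon_0,\theta,P)$ with $T\to\infty$ and $1/\log T\le\varepsilon_0\to0$. Then $\sqrt T=o(\tau)$ and $\tau=o(T)$. By (2), the regret divided by $\sqrt T$ is at most the expectation of the *loss*
$$
T^{-1/2}\sum_{t<T}\|u_t+K_\theta x_t\|_{H_\theta}^2 .
$$
Unless stated otherwise, random remainders below are measured in $L^p$ for every fixed $p<\infty$.

### A. Proof of Proposition 1(a)

By (3), (5), and the safeguard in step 2, we have $K_{\rm RHC}\to K_\star$ uniformly over all outcomes. All closed-loop matrices are thus eventually uniform contractions in the norm $\|\cdot\|_{P_\star}$, and all moments of the states are bounded.

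Since $\sigma^2\tau=\sqrt T$ and $\tau\|K_\theta-K_\star\|^2=o(\sqrt T)$, the loss of step 1 is $m+o(1)$.

Put $\phi_t=(x_t;\gamma_t)$, $\Delta_A=\hat A-A$, and $\Delta_B=\hat B-B$. Before the safeguard is applied, the least-squares error satisfies
$$
\big[\Delta_A-\Delta_BK_\star\quad\sigma\Delta_BH_\star^{-1/2}\big]=\Big(\sum w_t\phi_t^\top\Big)\Big(\sum\phi_t\phi_t^\top\Big)^{-1},
$$
with sums over the exploration steps. The process $\phi_t$ is a uniformly stable linear process driven by Gaussian noise. Hence $\tau^{-1}\sum\phi_t\phi_t^\top=\operatorname{diag}(\Sigma,I)+O(\tau^{-1/2})$, where $\Sigma\succeq I$ is the stationary state covariance. Burkholder's inequality gives $\sum w_t\phi_t^\top=O(\sqrt\tau)$.

Outside an event whose probability decays faster than every power of $T$, the normalized Gram matrix therefore exceeds $I/2$ and the safeguard is inactive. On that event, $\hat\theta$ is bounded. Consequently,
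$$
\Delta_A-\Delta_BK_\star=o(s),\qquad\Delta_BH_\star^{-1/2}=s\big(\Xi_T+o(1)\big),\qquad\Xi_T\triangleq\tau^{-1/2}\sum w_t\gamma_t^\top .
$$
By smoothness and (6), $P_{\hat\theta}-P_\theta=o(s)$. Then (3) and (5) give $K_{\rm RHC}-K_{\hat\theta}=o(s)$. Using (6) again,
$$
H_\star^{1/2}(K_{\rm RHC}-K_\theta)=s\big(\Xi_T^\top P_\star L_\star+o(1)\big).
$$
Over $\varphi T+o(T)$ steps with this gain, where $\varphi>0$ is fixed, the empirical state covariance tends to $\Sigma_\star$. The loss of these steps is therefore
$$
\varphi\chi_T+o(1),\qquad\chi_T\triangleq\operatorname{tr}(\Xi_T^\top G_\star\Xi_T). \tag{16}
$$
Since $\mathbb E\chi_T=m$, the total expected loss tends to $2m$. ∎

### B. Proof of Proposition 1(b)

Identity (2) gives
$$
l(x_t,u_t)-\operatorname{tr}P_\theta=\|u_t+K_\theta x_t\|_{H_\theta}^2+\|x_t\|^2_{P_\theta}-\|x_{t+1}\|^2_{P_\theta}+\nu_t,
$$
where $\nu_t=2w_t^\top P_\theta(Ax_t+Bu_t)+w_t^\top P_\theta w_t-\operatorname{tr}P_\theta$.

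Let $x^\circ_{t+1}=L_\star x_t^\circ+w_t$ with $x^\circ_\tau=0$, and let $\nu_t^\circ=2w_t^\top P_\star L_\star x_t^\circ+w_t^\top P_\star w_t-\operatorname{tr}P_\star$. Over $\tau\le t<\lfloor T/2\rfloor$, the martingale differences $\nu_t-\nu_t^\circ$ have average second moment $o(1)$. With (16), this shows that, in probability,
$$
\hat\chi=\chi_T+\zeta_T+b_T+o(1),\qquad\zeta_T=2T^{-1/2}\sum\nu_t^\circ .
$$
Here $b_T$ is deterministic, and $|b_T|\le\bar b\triangleq n\sup_T\sqrt T\varepsilon_{\rm p}(T)<\infty$.

The variable $\zeta_T$ is independent of $\chi_T$. By the martingale central limit theorem, it converges in law to a centered Gaussian variable $\zeta$. Also, $\chi_T$ has bounded moments and converges in law to $\chi=\operatorname{tr}(\Xi^\top G_\star\Xi)$, where $\Xi$ has independent $\mathcal N(0,1)$ entries. Pass to a subsequence with $b_T\to b$.

Construct both continuations after time $\lfloor T/2\rfloor$ on the same probability space. Without a restart, the total loss is $m+\chi_T+o(1)$. The analysis in part (a) also applies to the restarted run, because its initial state has bounded moments. With a restart, the total loss is thus $2m+\frac12\chi_T+\frac12\chi_T'+o(1)$, where $\chi_T'$ has mean $m$ and is independent of the decision. The expected loss therefore tends to
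$$
2m-\tfrac12\,\mathbb E\big[(\chi-3m)1_{\{\chi+\zeta+b>M\}}\big].
$$
For $M\ge3m+1$, the expectation is at least
$$
\tfrac12\,\mathbb P(\chi>M+\bar b)-3m\,\mathbb P(\zeta>M-\bar b-3m).
$$
The first term is at least $e^{-O(M)}$, because $\chi$ dominates a positive multiple of a squared Gaussian variable. The second term has a Gaussian tail in $M$. The difference is thus positive for a large $M$, and it does not depend on the chosen sequence. ∎

### C. Proof of Theorem 4

The function $\mathfrak R_T$ is nondecreasing in $\varepsilon_{\rm p}$. Theorem 1 and Proposition 1(a) therefore give the two bounds on $C(\varepsilon_{\rm p})$. If $\varepsilon_{\rm p}=O(T^{-1/2})$, Proposition 1(b) gives the strict inequality. Otherwise, for every $h$, we have $\varepsilon_{\rm p}(T)\ge h/\sqrt T$ infinitely often, and Theorem 3 gives $C(\varepsilon_{\rm p})\ge2\kappa_\star-c_2/h$. Hence $C(\varepsilon_{\rm p})=2\kappa_\star$. The last statement follows from Theorem 2. ∎

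## References

[1] S. Shi, A. Tsiamis, and B. De Schutter, "Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control," arXiv:2301.07876, 2023.

[2] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Syst. Control Lett.*, vol. 8, 1986.

[3] M. C. Campi and P. R. Kumar, "Adaptive linear quadratic Gaussian control: The cost-biased approach revisited," *SIAM J. Control Optim.*, vol. 36, 1998.

[4] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *Proc. Conf. Learn. Theory*, 2013.

[5] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[6] Y. Jedra and A. Proutiere, "Minimal expected regret in linear quadratic control," in *Proc. Int. Conf. Artif. Intell. Stat.*, 2022.

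[7] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[8] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[9] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[10] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927, 2026.

[11] F. Wang and L. Janson, "Exact asymptotics for linear quadratic adaptive control," *J. Mach. Learn. Res.*, vol. 22, 2021.

[12] K. Colin, H. Hjalmarsson, and X. Bombois, "Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems," in *Proc. IFAC World Congress*, 2023.

[13] C. Jia, "Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control," arXiv:2609.33154, 2026.

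[14] D. Féral and S. Péché, "The largest eigenvalue of rank one deformation of large Wigner matrices," *Commun. Math. Phys.*, vol. 272, 2007.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.

[19] S. Sodin, "Random matrices, nonbacktracking walks, and orthogonal polynomials," *J. Math. Phys.*, vol. 48, 2007.
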